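# Upper and lower bounds for hierarchically semiseparable Vandermonde least squares off the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superfast inverse nonuniform Fourier solver of Wilber, Epperly and Barnett rests on a rank bound. After a change of basis, an $m\times n$ Vandermonde matrix with nodes on the unit circle has hierarchically semiseparable (HSS) blocks of $\epsilon$-rank $O(\log n\log(1/\epsilon))$. This paper studies how far that bound extends. Consider arbitrary distinct complex nodes with spread $\Delta$, the ratio of the largest to the smallest distance between them. It is shown that, for a suitable basis and tree, HSS rank $O(\log n\log(\Delta/\epsilon))$ reproduces every least-squares fit to accuracy $\epsilon$, regardless of conditioning. Conversely, there are sets of at most $M$ nodes that require rank $\Omega(\log M\sqrt{\log\Delta\,\log(1/\epsilon)})$ in every basis and on every tree, provided $\alpha\log M\le\log(1/\epsilon)\le\log\Delta\le M^{1/5}$ for an absolute constant $\alpha$. In this range, the unit-circle order survives exactly when $\Delta$ is bounded by a power of $1/\epsilon$. The upper bound is an existence result, and no fast construction is claimed.

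## 1. Introduction

Inverting the type-II nonuniform discrete Fourier transform (NUDFT) means fitting a polynomial to data on the unit circle. Wilber, Epperly and Barnett [1] multiply the Vandermonde matrix of this problem by a DFT matrix. They prove that every HSS row and column of the product has $\epsilon$-rank at most
$$\lceil 2\pi^{-2}\log(4/\epsilon)\log(4n)\rceil ,$$
and they build a superfast least-squares solver on this bound. They also propose that the technique applies whenever the displacement rank is small and the displacement operators can be diagonalized quickly [1, §6].

Every Vandermonde matrix has displacement rank one, wherever its nodes lie. This suggests the following question.

> **Compression problem.** Given nodes anywhere in the complex plane, what HSS rank is needed to represent polynomial least-squares fitting, if the basis and the tree may be chosen freely?

Kernel matrices on two-dimensional point clouds usually have HSS ranks growing at least like $\sqrt m$. We show that polynomial fitting behaves as a one-dimensional problem even when the nodes fill a region. We then construct clustered nodes that show where this behavior ends.

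### 1.1. Problem formulation

Let $z_1,\dots,z_m\in\mathbb C$ be distinct, let $2\le n<m$, and set
$$V_{jk}=w_jz_j^{k-1}\quad(1\le k\le n),\qquad \Delta=\frac{\max_{i,j}|z_i-z_j|}{\min_{i\ne j}|z_i-z_j|}.$$
The weights satisfy $1\le w_j\le W$. The unweighted case is $W=1$.

A *tree* is a binary tree whose vertices $t$ carry row sets $J_t$ and column sets $K_t$. The root carries all indices, children partition the sets of their parent, and each leaf has at most one row and one column. The sets may be empty and need not be contiguous. The *HSS rows* and *HSS columns* of a matrix $H$ are the blocks $H(J_t,K_t^c)$ and $H(J_t^c,K_t)$. The *HSS rank* is the largest rank among them. Larger leaves, as used in [1], can be subdivided, which raises the rank by at most the number of columns in a leaf.

For $0<\epsilon\le1/2$, let $k_\epsilon(V)$ be the least HSS rank, over all trees and all invertible $T$, of a matrix $H$ with
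$$\|VT-H\|_2\le\epsilon\,\sigma_{\min}(VT).\tag{1.1}$$
We use the same definition for any matrix of full column rank.

Write $P_X$ for the orthogonal projector onto the range of $X$. Under (1.1), $P_V$ and $P_H$ have equal rank, so
$$\|P_V-P_H\|_2=\|(I-P_H)P_V\|_2=\|(I-P_H)(VT-H)(VT)^+\|_2\le\epsilon.\tag{1.2}$$
Thus $H$ gives the fitted values for every right-hand side $b$ to within $\epsilon\|b\|_2$.

Throughout, $c$, $\alpha$, subscripted constants and implied constants are positive and absolute.

### 1.2. From Vandermonde to a well-conditioned Cauchy-like matrix

A unitary change of basis cannot improve the conditioning of $V$, so we replace the DFT by interpolation. Choose a set $S$ of $n$ *selected* rows maximizing $|\det V(S,:)|$, and put $C=V\,V(S,:)^{-1}$. Its columns are indexed by $S$, and $C(S,:)=I$. Cramer's rule gives $|C_{js}|\le1$. Hence $\sigma_{\min}(C)\ge1$ and $\|C\|_2\le m$.

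If $q$ is a polynomial of degree $n$ vanishing at the selected nodes, then
$$C_{js}=\frac{w_jq(z_j)}{w_sq'(z_s)}\cdot\frac1{z_j-z_s},\qquad j\notin S,\ s\in S.\tag{1.3}$$

### 1.3. Upper and lower bounds on the rank

**Theorem 1.1.** *For all nodes and weights as above and $0<\epsilon\le1/2$,*
$$k_\epsilon(V)=O\big(\log n\,\log(\Delta W/\epsilon)\big).$$
*The bound is attained with $VT=C$ on a tree of depth $O(\log m)$.*

Let $k^*(M,\Delta,\epsilon)$ be the largest $k_\epsilon(V)$ among unweighted Vandermonde matrices with at most $M$ nodes and spread at most $\Delta$.

**Theorem 1.2.** *If $M\ge3$ and $\alpha\log M\le\log(1/\epsilon)\le\log\Delta\le M^{1/5}$, then*
$$k^*(M,\Delta,\epsilon)\ge c\log M\sqrt{\log\Delta\,\log(1/\epsilon)}.$$

Along any sequence of parameters in this range, the two theorems give
$$k^*=O(\log M\log(1/\epsilon))\quad\Longleftrightarrow\quad\log\Delta=O(\log(1/\epsilon)).$$
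When these conditions hold, $k^*=\Theta(\log M\log(1/\epsilon))$.

**Theorem 1.3.** *Let $M\ge3$ and $\alpha\log M\le\log(1/\epsilon)\le M$. Each of the following classes contains a matrix with at most $M$ rows and $k_\epsilon\ge c\sqrt{M\log(1/\epsilon)}$:*

1. *matrices $X$ with $\kappa_2(X)\le1.001$ and $\operatorname{rank}(\Gamma X-X\Lambda)=1$, where each of $\Gamma,\Lambda$ is diagonal with distinct Gaussian integer entries;*
2. *unweighted Vandermonde matrices, with no restriction on the spread.*

By part 1, the extension proposed in [1, §6] needs a further hypothesis if it is to give polylogarithmic HSS ranks.

### 1.4. Related work

The closest results are [1] and its Toeplitz counterpart [2]. Both apply the Zolotarev bounds of Beckermann and Townsend [3] to arcs of the circle. In our normalization, [1] and Lemma A.1 below give $k_\epsilon(V)=O(\log n\log(m\kappa_2(V)/\epsilon))$ for nodes on the circle.

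Pan [4] obtains hierarchical approximations of DFT-transformed Vandermonde matrices with arbitrary nodes. Guaranteeing (1.1) from such an approximation costs a factor $\kappa_2(V)$ in the tolerance, and this factor is exponentially large for broad classes of nodes [5]. Theorem 1.1 has no such factor. Vandermonde with Arnoldi [6] also removes the ill-conditioning by changing basis, but it uses a dense basis.

The growth of HSS ranks for geometric partitions of planar point sets is familiar [7]; see [8] for HSS methods for the two-dimensional NUDFT. Our lower bounds cover every partition and every basis.

The upper bound is motivated by the theorem of Jones and Wolff that planar harmonic measure is carried by a set of dimension at most one [9], although we do not use that theorem. The proof borrows Wannebo's weight argument for Hardy inequalities [10], Agmon's method for exponential estimates [11], the Lipton–Tarjan cycle separator [12], and a standard recursion from graph decompositions [13]. The lower bound uses the duality of discrete orthogonal polynomials [14] and the screening effect of many small obstacles [15].

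### 1.5. Organization

Section 2 bounds singular values by a capacity. Section 3 finds partitions of small capacity and proves Theorem 1.1. Section 4 constructs the examples, and Section 5 discusses what remains open. Two auxiliary estimates are proved in appendices.

## 2. The singular values of submatrices of $C$

An affine change of variable does not alter the range of $V$. We may therefore assume that the nodes have diameter 1 and lie in the closed unit disk. Put
$$\tau=\frac{\epsilon}{100\Delta W},\qquad B=\log(1/\tau),\qquad\eta=\tau^{11}.$$
A packing argument gives $m\le9\Delta^2\le\tau^{-2}/4000$. If $B\ge n$, Theorem 1.1 holds with $H=C$. In Sections 2 and 3 we assume $B<n$.

### 2.1. Active columns

Scale $q$ so that $\min_{s\in S}|q'(z_s)|=1$. Applying $|C_{js}|\le1$ to a minimizing $s$ gives
$$|w_jq(z_j)|\le W\qquad(j\notin S).\tag{2.1}$$

Call a selected node *active* if $|q'(z_s)|\le\tau^{-4}$, and let $\mathcal A$ be the set of active nodes. We identify selected nodes with their columns. In an inactive column, the entries (1.3) have modulus at most $W\Delta\tau^4\le\tau^3$. Setting them to zero gives a matrix $\widetilde C$ with
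$$\|C-\widetilde C\|_2\le m\tau^3\le\tau.\tag{2.2}$$

The closed disks of radius $\eta$ about the active nodes are called *holes*. Their union is $E$. The next lemma is what distinguishes $\mathcal A$ from an arbitrary planar set.

**Lemma 2.1.** *The locally Lipschitz subharmonic function $u=\log^+(|q|/\tau^6)$ satisfies:*

1. *$u=0$ on $E$;*
2. *$u\ge1$ at distance at least $\tau^4$ from the selected nodes;*
3. *$u(z)\le9nB$ for $|z|\le3\tau^{-2}$.*

*Proof.* For each $s\in S$,
$$q(z)=q'(z_s)(z-z_s)\prod_{t\in S\setminus\{s\}}\frac{z-z_t}{z_s-z_t}.$$
On a hole this gives $|q|\le\tau^{-4}\eta(1+\eta\Delta)^n\le\tau^6$. Taking $s$ with $|q'(z_s)|=1$ gives $|q(z)|\le\tau^{-3n}$ in the third case. In the second case, the expansion
$$\frac1{q(z)}=\sum_{s\in S}\frac1{q'(z_s)(z-z_s)}$$
gives $|q(z)|\ge\tau^4/n\ge e\tau^6$. ∎

### 2.2. Capacity and numerical rank

Write $\mathcal D(f)=\int|\nabla f|^2$ for the Dirichlet energy, which is conformally invariant. For $Y\subset\mathcal A$, let $\omega_Y$ be the continuous function on the Riemann sphere that is harmonic off $E$, equals 1 on the holes of $Y$, and equals 0 on the other holes. Define
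$$\operatorname{cut}(Y)=\mathcal D(\omega_Y).$$
By Dirichlet's principle, this is the least energy of a function with those values on the holes.

For $a\ne a'$, Green's formula and the maximum principle give $c_{aa'}:=-\int\nabla\omega_{\{a\}}\cdot\nabla\omega_{\{a'\}}\ge0$. Since $\sum_a\omega_{\{a\}}=1$,
$$\operatorname{cut}(Y)=\sum_{a\in Y,\ a'\notin Y}c_{aa'}.\tag{2.3}$$
A radial test function shows that $\operatorname{cut}(\{a\})\le2\pi/\log(1/(2\Delta\eta))\le1$.

**Lemma 2.2.** *Let $I$ be a set of unselected rows with $\omega_Y(z_j)\le1/2$ for $j\in I$. Then $\sigma_r(C(I,Y))\le\tau^3$ for every positive integer $r\ge22B\operatorname{cut}(Y)$.*

*Proof.* We may assume $|I|,|Y|\ge r$, so that $\operatorname{cut}(Y)>0$. Let $d$ be an $r\times r$ minor of $[1/(z_j-a)]_{j\in I,a\in Y}$. Spread charge $+1$ uniformly on the circle of radius $\eta$ about each of its column nodes, and charge $-1$ about each of its row nodes. Call the resulting measure $\nu$. The disks are disjoint, so Cauchy's determinant formula gives
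$$\mathcal I:=\iint\log\frac1{|z-z'|}\,d\nu(z)\,d\nu(z')=2r\log(1/\eta)-2\log|d|.$$

The logarithmic potential $U$ of $\nu$ satisfies $-\nabla^2U=2\pi\nu$ and $\mathcal D(U)=2\pi\mathcal I$. By the mean value property and Cauchy–Schwarz,
$$\frac r2\le\int\omega_Y\,d\nu=\frac1{2\pi}\int\nabla\omega_Y\cdot\nabla U\le\sqrt{\frac{\operatorname{cut}(Y)\,\mathcal I}{2\pi}}.$$
Therefore $|d|^{1/r}\le\eta^{-1}\exp(-\pi r/(4\operatorname{cut}(Y)))\le\eta^{-1}\tau^{17}=\tau^6$.

For any matrix, $\sigma_r^{2r}$ is at most the sum of the squared moduli of its $r\times r$ minors. Here there are at most $m^{2r}$ minors. By (2.1), the diagonal scalings in (1.3) contribute a factor of at most $W$. Thus $\sigma_r(C(I,Y))\le Wm\tau^6\le\tau^3$. ∎

## 3. The rank structure of $C$ for arbitrary nodes

### 3.1. A geometric separator

The holes force $u$ to grow exponentially across any thick layer of them, but Lemma 2.1 allows only polynomial growth. The next proposition turns this observation into a small separator.

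**Proposition 3.1.** *Let $\mu$ be a probability measure on $\mathcal A$ with no atom larger than $1/2$. There is a set $Y\subset\mathcal A$ with $1/3\le\mu(Y)\le2/3$ and $\operatorname{cut}(Y)=O(\log n)$.*

*Proof.* **Step 1: normalization.** Let $\{|z-z_0|\le r_0\}$ be a smallest disk of mass greater than $1/2$. It contains at least two nodes, so $1/(2\Delta)\le r_0\le1$. Project $(z-z_0)/r_0$ stereographically onto the unit sphere. In the rest of this proof, distances, areas and gradients are spherical, and $D(x,r)$ denotes an open cap.

Every cap of radius at most $1/10$ has mass at most $1/2$. Indeed, it either misses the chosen disk or corresponds to a Euclidean disk of radius less than $r_0$.

The projection is $\tau^{-1}$-Lipschitz in $z$, so each hole has diameter at most $2\tau^{10}$. The formula for chordal distance shows that distinct nodes are at least $1/(5\Delta^2)\ge1000\tau^2$ apart.

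**Step 2: a local scale.** Call a cap $D$ *clear* if its radius is at most $1/10$ and some Lipschitz function $0\le g\le1$ satisfies
$$g=1\text{ on }\partial D,\qquad g=0\text{ on }E,\qquad\mathcal D(g)\le100.$$
A clear cap may contain many holes. Define the 1-Lipschitz function
$$h(x)=\sup\{r-\operatorname{dist}(x,y):D(y,r)\text{ is clear}\}.$$

About any $x$, one of the annuli with radii $[\tau^2,3\tau^2]$ or $[5\tau^2,7\tau^2]$ misses $E$. The radial tent function on that annulus has energy at most $24\pi$, so $h(x)\ge2\tau^2$. Similarly, if $d=\operatorname{dist}(x,\mathcal A)\ge\tau^2$, then $D(x,d/40)$ is clear. Hence
$$h(x)\ge\max\{2\tau^2,\operatorname{dist}(x,\mathcal A)/40\},\qquad\int h^{-2}=O(nB).\tag{3.1}$$

We claim that if $h(x)\le1/40$ and $f$ is Lipschitz and vanishes on $E$, then
$$\int_{D(x,6h(x))}f^2\le c_1h(x)^2\int_{D(x,6h(x))}|\nabla f|^2.\tag{3.2}$$

Put $r=2h(x)$. Let $\bar f$ and $e_f$ be the mean and energy of $f$ on $D(x,3r)$. The ordinary Poincaré inequality gives $\int_{D(x,3r)}(f-\bar f)^2=O(r^2e_f)$. It therefore suffices to rule out $\bar f=1$ with $e_f$ below a small absolute constant.

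In that case, averaging over radii gives a $t\in[r,2r]$ with
$$\int_{\partial D(x,t)}\big(r^{-1}(f-1)^2+r|\nabla f|^2\big)=O(e_f).$$
The one-dimensional Sobolev inequality then gives $f\ge1/2$ on this circle. Let $\chi$ equal 1 on $D(x,2r)$ and decrease linearly to 0 at radius $3r$. The function $g=\min(\chi,2f_+)$ has energy at most $5\pi+4e_f<100$. So $D(x,t)$ is clear, which contradicts $t>h(x)$. This proves (3.2).

**Step 3: a Hardy inequality.** Let $\Omega=\{h\ge1/60\}$. We show that every Lipschitz $f$ vanishing on $E\cup\Omega$ satisfies
$$\int f^2h^{-2}\le c_2\mathcal D(f).\tag{3.3}$$

Fix $0<\beta\le1$. Multiply (3.2) by $h(x)^{-4-\beta}$ and integrate over $\{h(x)\le1/40\}$.

On the left, a point $y\notin\Omega$ is counted for every $x\in D(y,h(y)/2)$, and $h(x)$ is comparable to $h(y)$ there. On the right, $y\in D(x,6h(x))$ implies
$$h(x)\ge\tfrac17\max\{h(y),\operatorname{dist}(x,y)\}.$$
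The integral of $h(x)^{-2-\beta}$ over these $x$ is thus $O(\beta^{-1}h(y)^{-\beta})$. For some $c_3\ge1$ independent of $\beta$, we obtain
$$\int f^2h^{-2-\beta}\le\frac{c_3}\beta\int|\nabla f|^2h^{-\beta}.$$

Apply this to $h^{\beta/2}f$ and use $|\nabla h|\le1$:
$$\int f^2h^{-2}\le\frac{2c_3}\beta\mathcal D(f)+\frac{c_3\beta}2\int f^2h^{-2}.$$
Taking $\beta=1/c_3$ proves (3.3).

**Step 4: the diameter.** Let $d_h$ be the distance induced by the length element $ds/h$. Because $h$ is 1-Lipschitz,
$$\{d_h(x,\cdot)<1/3\}\subset D(x,h(x)/2)\subset\{d_h(x,\cdot)\le1\}.\tag{3.4}$$
Put $\Omega'=\Omega\cup\overline{D(\infty,\tau^2)}$. Outside $\Omega'$ we have $|z|\le3\tau^{-2}$, so $u\le9nB$.

Fix a point $x$, and set
$$R=d_h(x,\Omega'),\qquad \Phi(t)=\int_{d_h(x,\cdot)\le t}u^2h^{-2}.$$
By (3.1), $\Phi(t)=O(n^3B^3)$ for $t<R$. By Lemma 2.1, the set $\{u<1\}$ has area at most $\pi n\tau^6$, which is less than half the area of $D(x,h(x)/2)$. Hence $\Phi(1)$ is bounded below by an absolute constant.

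Let $t_0=\sqrt{2c_2}$ and suppose $t+t_0<R$. Define
$$\psi=\min\{1,(t+t_0-d_h(x,\cdot))_+/t_0\}.$$
Then $|\nabla\psi|\le1/(t_0h)$, and $\psi u$ vanishes on $E\cup\Omega'$. Since $u$ is subharmonic and $\psi^2u\ge0$ has compact support in $\mathbb C$,
$$\mathcal D(\psi u)=\int u^2|\nabla\psi|^2+\int\nabla u\cdot\nabla(\psi^2u)\le\int u^2|\nabla\psi|^2.$$
Inequality (3.3) now gives $\Phi(t)\le\Phi(t+t_0)/2$. Iterating from $t=1$ shows that $R=O(\log(nB))=O(\log n)$.

By (3.4), $\Omega'$ is covered by $O(1)$ balls of $d_h$-radius 1. The sphere is therefore covered by $O(1)$ balls of $d_h$-radius $O(\log n)$. Since it is connected, its $d_h$-diameter is $O(\log n)$.

**Step 5: the cut.** We use the following fact from [12, proof of Lemma 2]. Given any spanning tree of a plane triangulation with nonnegative vertex weights summing to 1, some nontree edge closes a cycle with weight at most $2/3$ strictly on each side.

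Triangulate the sphere with $\mathcal A$ among the vertices, so finely that every great-circle segment within a triangle has $d_h$-length at most 1. Join each vertex to a fixed root by a polygonal path of length $O(\log n)$. Add these paths to the drawing, making their corners and crossings vertices, and retriangulate without further vertices.

Every vertex now lies on one of the paths, so a shortest-path tree has $d_h$-depth $O(\log n)$. The quoted fact supplies a Jordan curve of length $O(\log n)$ with mass at most $2/3$ strictly on each side.

Each cap $D(x,h(x)/2)$ lies in a clear cap. By (3.4), the curve is covered by clear caps $D_1,\dots,D_N$ with $N=O(\log n)$. Consider the open sets $D_i\setminus\bigcup_{j<i}\overline{D_j}$, together with the two sides of the curve with all $\overline{D_j}$ removed. These sets are disjoint, their boundaries lie in $\bigcup_i\partial D_i$, and they cover $E$. Each has mass at most $2/3$.

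Some union $O$ of them has mass in $[1/3,2/3]$. Either one set already does, or we add sets until the mass first reaches $1/3$.

Let $g_i$ certify that $D_i$ is clear. The Lipschitz function $(1-\max_ig_i)\mathbf 1_O$ equals 1 on the holes of $Y=\mathcal A\cap O$ and 0 on the others. Thus $\operatorname{cut}(Y)\le100N$. ∎

### 3.2. Constructing the tree

Let $\ell=O(\log n)$, with $\ell\ge1$, be the bound in Proposition 3.1.

**Lemma 3.2.** *There is a recursive bisection of $\mathcal A$ into singletons, of depth $O(\log n)$, in which every set has cut at most $6\ell$.*

*Proof.* Suppose $\operatorname{cut}(X)\le5\ell$ and $|X|\ge2$. Split $X$ by applying Proposition 3.1 to the uniform measure on $X$. Each part has at most $2|X|/3$ elements and, by (2.3), cut at most $6\ell$.

If a part $X'$ has cut greater than $5\ell$, split it again using
$$\mu(\{a\})=\frac1{\operatorname{cut}(X')}\sum_{a'\notin X'}c_{aa'},\qquad a\in X'.$$
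The atoms are at most $1/(5\ell)$, so the proposition applies. Each new part has cut at most $\frac23\cdot6\ell+\ell=5\ell$. Starting from $\operatorname{cut}(\mathcal A)=0$ and recursing proves the lemma. ∎

### 3.3. HSS rows and columns

*Proof of Theorem 1.1.* Let $Y_t$ be the sets in Lemma 3.2. For an unselected row $j$, the vertices with $\omega_{Y_t}(z_j)>1/2$ form a path starting at the root. Assign $j$ to the last of them, and let $I_t$ be the set of rows assigned to $t$.

Replace $t$ by a vertex $t^+$ with two children. One child is the root of a balanced tree on $I_t$. The other, $t^-$, inherits the children of $t$, or holds its single active node if $t$ was a leaf. Attach a balanced tree of the inactive selected nodes at the top, and suppress empty branches. Each selected node carries both its row and its column. The resulting tree has depth $O(\log m)$ and at most $2m$ vertices.

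Selected rows and inactive columns contribute nothing to the HSS rows and columns of $\widetilde C$. Lemma 2.2 covers each of the following blocks:

- the unselected rows inside $t^+$, against the columns $\mathcal A\setminus Y_t$;
- the unselected rows outside $t^+$, against the columns $Y_t$;
- the rows $I_t$, against the columns $Y_{t'}$ of a child $t'$ of $t$.

Every HSS row or column of $\widetilde C$ is a sum of at most four pieces. Each piece is part of one of these blocks or is a single column. With $r=\lceil132B\ell\rceil$, every HSS row and column therefore has $\sigma_{4r+1}\le4\tau^3$.

Lemma A.1 gives a matrix $H$ of HSS rank at most $4r=O(B\log n)$ with $\|\widetilde C-H\|_2\le16m\tau^3\le\tau$. By (2.2), $\|C-H\|_2\le2\tau\le\epsilon\,\sigma_{\min}(C)$. ∎

## 4. Matrices that cannot be compressed further

The lower bounds use the projector, because it does not depend on the basis.

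**Lemma 4.1.** *If $H$ satisfies (1.1) and has HSS rank $k$, then $\sigma_{2k+1}(P_V(J_t,J_t^c))\le\epsilon$ at every vertex $t$. This holds for any $V$ of full column rank.*

*Proof.* The kernels of $H(J_t^c,K_t)$ and $H(J_t,K_t^c)$ have total dimension at least $n-2k$. Their images under $H$ are supported on $J_t$ and $J_t^c$, respectively. Hence $P_H$ is the sum of a block diagonal projector and a projector of rank at most $2k$. Now apply (1.2). ∎

Given at least two marked rows, every tree has a vertex containing between one third and two thirds of them. To find it, descend into the child with more marked rows until the fraction first becomes at most $2/3$.

### 4.1. A Cauchy matrix on a lattice

Let $s$ be a positive multiple of 4, and let $p$ be a positive multiple of $s$. Let $\mathcal G$ consist of the Gaussian integers $x+iy$ with $0\le x,y<p$. Call these *sites* even or odd according to the parity of $x+y$, and set
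$$G=\big[1/(a-e)\big]_{a\text{ odd},\ e\text{ even}}.$$
A red–blue coloring of $\mathcal G$ is *balanced* if each color has at least a third of the sites. Put $r_*=\lceil ps/320\rceil$.

**Lemma 4.2.** *There is a constant $c_4\ge1$ such that, for every balanced coloring, $G$ has a submatrix with rows of one color, columns of the other, and $\sigma_{r_*}\ge p^{-2}e^{-c_4s^2}$.*

*Proof.* Divide $\mathcal G$ into an $N\times N$ array of blocks of side $s$, where $N=p/s$. Divide each block into its even and odd halves. Say that a color is *present* in a half if it occupies at least $s^2/16$ of its sites. Every half has a color present. Each color is present in a fraction at least $1/3-1/8>1/5$ of the halves.

Call a horizontal or vertical line of blocks *mixed* if both colors are present somewhere in it. If there are unmixed horizontal lines of both colors, then every vertical line is mixed. Otherwise, for one of the colors, every horizontal line in which it is present is mixed. In either case there are at least $N/5$ parallel mixed lines.

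Within a line, join an odd half to an even half when their blocks are equal or adjacent. This graph is connected. In a mixed line, some edge therefore has one color present at its odd end and the other color present at its even end.

The odd color is the same in at least $N/10$ lines. From the chosen edge in each such line, take $s^2/16$ odd sites of that color and equally many even sites of the other color. Pair them within each line. This gives $r\ge ps/160$ pairs $(x_i,y_i)$ with $|x_i-y_i|\le3s$.

Let $G'=[1/(x_i-y_j)]$. Cauchy's formula can be written
$$|\det G'|^{-1}=\prod_i|x_i-y_i|\prod_{i<j}\left|1-\frac{(x_i-y_i)(x_j-y_j)}{(x_i-x_j)(y_i-y_j)}\right|.$$
The logarithm of the $(i,j)$ factor is at most
$$\tfrac12\log\Big(1+\frac{9s^2}{|x_i-x_j|^2}\Big)+\tfrac12\log\Big(1+\frac{9s^2}{|y_i-y_j|^2}\Big).$$

Fix $i$ and sum over $j$. The $v$th nearest lattice point to a site is at distance at least $\sqrt v/3$. The same and adjacent lines therefore contribute at most $\sum_{v\le s^2}\log(1+81s^2/v)=O(s^2)$. A line $v\ge2$ positions away contributes $O(s^2/(v-1)^2)$.

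Consequently $|\det G'|\ge e^{-O(s^2r)}$. Since $\|G'\|_2\le p^2$, it follows that $\sigma_{\lceil r/2\rceil}(G')\ge p^{-2}e^{-O(s^2)}$. ∎

Define
$$\theta=p^{-5}e^{-c_4s^2},\qquad X=\begin{bmatrix}\theta G\\ I\end{bmatrix},$$
with rows indexed by the odd and then the even sites. The odd–even block of $P_X$ is $\theta G(I+\theta^2G^*G)^{-1}$. It differs from $\theta G$ by at most $\theta^3p^6\le\theta^2p$ in norm. Since $P_X$ is Hermitian, Lemma 4.2 shows that every balanced coloring satisfies
$$\sigma_{r_*}\big(P_X(\text{red},\text{blue})\big)\ge\theta^2(p^3-p)\ge\theta^2.\tag{4.1}$$

The range of $X$ is a weighted polynomial space. Let $\varphi(z)=\prod_{e\text{ even}}(z-e)$ and $g_e(z)=\varphi(z)/(z-e)$. Then
$$X_{ae}=v_ag_e(a),\qquad v_a=\begin{cases}\theta/\varphi(a),&a\text{ odd},\\1/\varphi'(a),&a\text{ even}.\end{cases}$$
Because $s\le p$, these weights satisfy $\big|\log|v_a|\big|=O(p^3)$.

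### 4.2. Replacing weights by clusters

Replace each site $a$ by $k_a\ge2$ equispaced nodes on a circle of radius $r_a$ about $a$. The nodes are the zeros of
$$Q(z)=\prod_{a\in\mathcal G}\big((z-a)^{k_a}-r_a^{k_a}\big).$$
Let $V$ be their unweighted Vandermonde matrix, with $m=\sum_ak_a$ and $n=m-p^2/2$.

**Lemma 4.3.** *Let $\rho=\max_ar_a$, and suppose $m^2\rho$ is below a sufficiently small absolute constant. Suppose also that some $\lambda>0$ satisfies*
$$\lambda\,|v_a|\sqrt{k_a}\;r_a^{k_a-1}\prod_{a'\ne a}|a-a'|^{k_{a'}}=1\qquad(a\in\mathcal G).\tag{4.2}$$
*Then $k_\epsilon(V)\ge ps/640$ whenever $\epsilon<\theta^2/m-c_5m^2\rho$.*

*Proof.* Every polynomial $f$ of degree at most $m-2$ satisfies $\sum_jf(z_j)/Q'(z_j)=0$. The $g_e$ form a basis of the polynomials of degree less than $m-n$. Therefore the matrix
$$\widehat X_{je}=\frac{g_e(z_j)}{\lambda Q'(z_j)}$$
satisfies $P_V=I-\overline{P_{\widehat X}}$.

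For a node $z_j$ in the cluster at $a$,
$$|Q'(z_j)|=k_ar_a^{k_a-1}\prod_{a'\ne a}|a-a'|^{k_{a'}}\,(1+O(m\rho)).$$
Comparing the factors of $g_e$ also gives $v_ag_e(z_j)=X_{ae}+O(p^2\rho)$. When $a\ne e$ is even, this uses the factor $z_j-a=O(\rho)$.

By (4.2), there are unimodular numbers $\xi_j$ with
$$\widehat X_{je}=\xi_jk_a^{-1/2}X_{ae}+O(m\rho).$$
Let $U$ be the isometry whose column $a$ has entries $\xi_jk_a^{-1/2}$ on that cluster and zeros elsewhere. Then $\|\widehat X-UX\|_2=O(m^2\rho)$. Since $\sigma_{\min}(X)\ge1$, the argument for (1.2) gives
$$\|P_{\widehat X}-UP_XU^*\|_2\le c_5m^2\rho.$$

Mark one node in each cluster. On any tree, choose a vertex $t$ containing between one third and two thirds of the marked nodes. This defines a balanced coloring of $\mathcal G$. On the marked nodes, $UP_XU^*$ is $P_X$ scaled on both sides by diagonal matrices with entries of modulus at least $m^{-1/2}$. By (4.1),
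$$\sigma_{r_*}(P_V(J_t,J_t^c))\ge\theta^2/m-c_5m^2\rho>\epsilon.$$
Lemma 4.1 now gives $2k_\epsilon(V)\ge r_*$. ∎

### 4.3. Choosing the parameters

In both remaining proofs, we take $\alpha$ large, which also forces $M$ to be large. Let $s$ be the largest multiple of 4 with $2c_4s^2\le\frac1{20}\log(1/\epsilon)$. Then $s=\Theta(\sqrt{\log(1/\epsilon)})$. For every $p\le M$, we have $\theta^2\ge\epsilon^{1/10}$. Since $\epsilon\le M^{-\alpha}$, the numerical conditions of Lemma 4.3 hold whenever
$$m\le M,\qquad\rho\le\epsilon^{1/4}.\tag{4.3}$$

*Proof of Theorem 1.3.* Let $p$ be the largest multiple of $s$ with $2p^2\le M$. Since $s^2\le M/40$, we have $p=\Theta(\sqrt M)$.

For part 1, $\kappa_2(X)\le\sqrt{1+p^{-6}}\le1.001$. Let $\Gamma$ list all the sites and $\Lambda$ the even sites. Then $\Gamma X-X\Lambda$ has entries $\theta$ in the odd rows and zero elsewhere, so it has rank one. Every tree has a vertex that defines a balanced coloring. Lemma 4.1 and (4.1) therefore give $k_\epsilon(X)\ge ps/640$.

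For part 2, take every $k_a=2$ and solve (4.2) for $r_a$. All radii tend to zero as $\lambda\to\infty$, so (4.3) holds for large $\lambda$. Apply Lemma 4.3. ∎

To control the spread, we vary the cluster sizes so that the radii need only small corrections. The following estimate, proved in Appendix B, ensures that no cluster is too small.

**Lemma 4.4.** *Let $L$ exceed a sufficiently large absolute constant. Let $\mu$ be the equilibrium measure of the union of the closed disks of radius $e^{-L}$ about the sites. The mass of each disk satisfies*
$$\mu_a\ge\frac{c}{L}\exp\big(-c_6p/\sqrt L\big).$$

*Proof of Theorem 1.2.* Put $L=\frac12\log\Delta$. Let $p$ be the largest multiple of $s$ not exceeding $\sqrt L\log M/(4c_6)$. For large $M$,
$$p=\Theta(\sqrt L\log M),\qquad p\le M^{1/8},\qquad\mu_a\ge M^{-1/2}.$$
Set $k_a=\lceil M\mu_a/2\rceil$. Then $m\le M/2+p^2\le M$ and $k_a\ge\sqrt M/2$.

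The potential $\int\log|z-z'|\,d\mu(z')$ has a constant value $\gamma$ on the disks. Evaluating it at their centers gives
$$-L\mu_a+\sum_{a'\ne a}\mu_{a'}\log|a-a'|=\gamma+O(e^{-L}).$$
Multiply by $M/2$ and account for rounding. Since $Me^{-L}\le1$,
$$\sum_{a'\ne a}k_{a'}\log|a-a'|=M\gamma/2+L(k_a-1)+O(L+p^3).$$

Take $\lambda=e^{-M\gamma/2}$ and define $r_a$ by (4.2). Taking logarithms in that equation gives
$$\log(1/r_a)=L+O\big((L+p^3)/\sqrt M\big)\in[L/2,\,3L/2].$$
Thus $\rho\le\Delta^{-1/4}\le\epsilon^{1/4}$, and (4.3) holds.

The nodes have diameter at most $2p$ and separation at least $4\Delta^{-3/4}/m$. Their spread is therefore at most $M^2\Delta^{3/4}\le\Delta$. Lemma 4.3 gives
$$k_\epsilon(V)\ge\frac{ps}{640}\ge c\log M\sqrt{\log\Delta\,\log(1/\epsilon)}.\qquad∎$$

## 5. Extensions

Three questions remain open here.

1) When $\log\Delta$ is much larger than $\log(1/\epsilon)$, Theorems 1.1 and 1.2 differ by a factor $\sqrt{\log\Delta/\log(1/\epsilon)}$. They locate the point at which the unit-circle order fails, but not the exact growth beyond it.

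2) Theorem 1.1 uses a maximum-volume set and a tree defined through capacities. We have not given a fast way to find either, nor an analogue of the ADI construction of the generators in [1].

3) Every node set has $\Delta\ge\sqrt m/3$. At fixed accuracy and polynomial spread, Theorem 1.1 therefore gives $O(\log n\log m)$. We do not know whether $O(\log n)$ suffices in that regime.

## Appendix A. From numerical ranks to an HSS matrix

Estimates of the following kind are standard; see [16]. We include a proof that covers arbitrary trees.

**Lemma A.1.** *Suppose every HSS row and column of $A$ has $\sigma_{k+1}\le\xi$, on a tree with $N$ vertices. Then $\|A-H\|_2\le2N\xi$ for some $H$ of HSS rank at most $k$.*

*Proof.* Replace the HSS row at $t$ by its rank-$k$ truncated SVD. This operation can be written as multiplication of that block by an orthogonal projector on either side. It affects the other blocks as follows:

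- HSS rows of descendants of $t$ are multiplied on the right by a contraction.
- HSS rows of ancestors, and HSS columns of vertices disjoint from $t$, are multiplied on the left by a contraction.
- All other HSS rows and columns are unchanged.

So no singular value of any HSS row or column increases. The same holds when an HSS column is truncated. Truncating all $2N$ blocks in turn costs at most $\xi$ each. ∎

## Appendix B. The equilibrium measure of small disks

*Proof of Lemma 4.4.* We use two classical facts about planar Brownian motion [17]. First, $\mu$ is the first hitting distribution of the disks for a path started uniformly on an enclosing circle. We take the circle of radius $2p$ about $a$. Second, a path from $x$ with $e^{-L}<|x-a'|<R$ hits the disk at $a'$ before reaching distance $R$ from $a'$ with probability
$$\frac{\log(R/|x-a'|)}{L+\log R}.\tag{B.1}$$

Call a point *free* if its distance from every Gaussian integer is at least $c_7$. For small $c_7$, at least 99% of every circle of radius at least 1 is free. Put $t=c_8\sqrt L$, where $c_8$ is small and $L$ is large enough that $t\ge1$ and $e^{-L}<c_7$. Comparison with an integral shows that, for free $x$ and $v=1,2$,
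$$\sum_{a'}\Big(\log^+\frac{20t}{|x-a'|}\Big)^v=O(t^2).\tag{B.2}$$
The same estimate holds at $x=a$ if the term $a'=a$ is omitted.

Start at a free point $x$ with $|x-a|\ge2t$, and run the path until it has moved distance $t$. By (B.1) and (B.2), it hits a disk with probability $O(t^2/L)\le1/100$. With probability $1/4$, it exits within angle $\pi/4$ of the direction to $a$, and it is then at least $t/4$ closer to $a$. So, with probability at least $1/5$, it reaches such a point that is also free, without hitting a disk.

Repeating this step, the original path reaches a free point $x$ within $2t$ of $a$, without hitting a disk, with probability at least $\frac12\,5^{-8p/t-1}$.

From there, stop the path at distance $4t$ from $a$. By (B.1), it hits the disk at $a$ before stopping with probability at least $1/(3L)$. By the strong Markov property, the probability of doing so after first hitting another disk is at most
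$$\frac1{L^2}\sum_{a'\ne a}\log^+\frac{20t}{|x-a'|}\,\log^+\frac{20t}{|a-a'|}=O(t^2/L^2).$$
The last estimate uses Cauchy–Schwarz and (B.2). For small $c_8$, the disk at $a$ is therefore hit first with probability at least $1/(4L)$. Multiplying the probabilities of the two stages proves the lemma. ∎
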